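# The Number of Constraints Sets the Price of Safety in Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the safe linear bandit of Amani, Alizadeh and Thrampoulidis, every action must satisfy a constraint $\mu^\top Bx\le c$. Here $\mu\in\mathbb R^d$ is the unknown loss vector, and the constraint value is never observed. Their algorithm has regret $\widetilde O((dT/c^2)^{2/3})$, and they ask whether this can be improved. We determine the minimax regret when the safe set is the unit ball cut by $N$ linear constraints, at least one of which is of this kind. For fixed $c$ and confidence level, and $N\le d$, it is
$$\Theta\big(\min\{T,\ d\sqrt T+\sqrt N\,T^{2/3}\}\big).$$
Thus the exponent $2/3$ is optimal, but its coefficient is set by the number of constraints. For larger $N$ the coefficient grows as $\sqrt d\,\log^{1/6}(eN/d)$, and it reaches the known value $d^{2/3}$ only when $N$ is exponential in $d$. We also find the optimal dependence on $c$. The upper bound comes from an elimination algorithm that explores around the surviving action of smallest norm.

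## 1 Introduction

A learner that operates a physical system may have to respect limits that it cannot measure. If those limits depend on the same parameters as its losses, it can try to infer them from the losses alone. However, the actions that reveal the limits need not be the actions with small loss.

Amani, Alizadeh and Thrampoulidis [1] captured this conflict in a linear model. Playing $x$ reveals a noisy value of $\mu^\top x$, while safety depends on $\mu^\top Bx$. Their algorithm, Safe-LUCB, has regret $\widetilde O(\sqrt T)$ if the constraint has a known positive slack at the optimum, and $\widetilde O(T^{2/3})$ in general. They leave lower bounds open, and they suggest multiple constraints as an extension.

We address both questions. Suppose that the safe set is the unit ball cut by $N$ half-spaces, counting both the safety constraints and the known facets of the decision set. Define
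$$k=N\wedge d,\qquad \lambda=\log\frac{eN}{k},\qquad \gamma=1\wedge\sqrt{\frac{\lambda}{k}},\qquad 
H=\begin{cases}1,&N=1,\\[2pt] k^2\left(\dfrac{\gamma}{c}+\dfrac{\gamma^2}{c^2}\right),&N\ge2,\end{cases}$$
and
$$\Phi=\frac{d\sqrt T}{c}+H^{1/3}\Big(\frac Tc\Big)^{2/3}.\tag{1}$$
We prove that, at a fixed confidence level, the minimax regret is of order $T\wedge\Phi$. The constants do not depend on $d,N,c$ or $T$, except in a short initial range of horizons where we lose a factor sublogarithmic in $1/c$.

The second term of (1) is the price of safety. It has the following orders.

| Number of constraints | Coefficient of $T^{2/3}$ |
|---|---|
| $N=1$ | $c^{-2/3}$ |
| $2\le N\le d$ | $N^{1/2}c^{-1}+N^{1/3}c^{-4/3}$ |
| $d\le N\le e^d$ | $d^{1/2}\lambda^{1/6}c^{-1}+(d\lambda)^{1/3}c^{-4/3}$ |
| $N\ge e^d$ | $d^{2/3}c^{-4/3}$ |

For comparison, Theorem 3 of [1], with exploration on the sphere of radius $c$, gives the coefficient $\widetilde O(d^{2/3}c^{-4/3})$. Our lower bounds need only one safety constraint, so every row applies to the exact model of [1]. The last row shows that its guarantee is optimal in $T$, $d$ and $c$ over general convex decision sets, up to logarithms. The other rows show how far it can be improved when there are fewer facets.

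Section 2 describes the algorithm, Section 3 bounds its regret, and Section 4 gives the lower bound. The technical proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

### 1.1 Safe linear bandits with $N$ constraints

**Cost model.** Fix $m\ge1$ and $n\ge0$, and let $N=m+n$. The known decision set is
$$\mathcal D_0=\{x\in\mathbb B:\ h_i^\top x\le c\ \text{ for } m<i\le N\}.$$
In round $t$ the learner picks $x_t\in\mathcal D_0$, possibly at random, and sees only the loss $\ell_t=\mu^\top x_t+\eta_t$.

**Safety constraints.** The matrices $B_1,\dots,B_m$ and the threshold $c$ are known. An action $x\in\mathcal D_0$ is *safe* if $\mu^\top B_ix\le c$ for all $i\in[m]$. The model of [1] has $m=1$.

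**Regret.** Let $x^*$ minimize $\mu^\top x$ over the safe actions. The regret is $R_T=\sum_{t\le T}\mu^\top(x_t-x^*)$.

**Goal.** A policy *guarantees regret $r$* if, for every admissible $\mu$ and noise, with probability at least $1-\delta$ all its actions are safe and $R_T\le r$. The minimax regret $\mathfrak R_\delta=\mathfrak R_\delta(d,m,n,c,T)$ is the infimum of the values $r$ that can be guaranteed for every admissible choice of $(B_i)$ and $(h_i)$. Admissibility is defined in Section 2.1.

### 1.2 Related Works

The closest work is [1]. Its model is revisited in [2], which recovers the bound for positive slack. We know of no published improvement of the general bound of [1], and of no published lower bound of order $T^{2/3}$ for that model.

Most later work gives the learner noisy measurements of the constraint. Regret $\widetilde O(\sqrt T)$ is then attainable [3, 4, 5]. In that setting, Pacchiano, Ghavamzadeh and Bartlett [4] prove an upper bound $\widetilde O(d\sqrt T/c)$ and a lower bound of order $\max\{d\sqrt T,c^{-2}\}$. Gangrade, Chen and Saligrama [6] show that uncertainty about an active constraint forces regret or violation of order $\sqrt T$, even on polytopes. Saligrama [7] derives linear-regret obstructions for safe control. We borrow the device of scaling a nearly feasible action towards the origin from [1, 5]. Safe phased elimination also appears in [5].

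The exponent $2/3$ is familiar from partial monitoring, where it arises when information must be bought with suboptimal actions [8, 9]. The use of curvature to obtain regret $d\sqrt T$ on the unconstrained ball is due to Rusmevichientong and Tsitsiklis [10]. Our information inequality is a variant of the Assouad argument with stopping in [11, Chapter 24].

The quantity $\gamma$ is classical in the study of convex bodies with few faces. The single-vector estimate behind Lemma 1 is due to Carl and Pajor [12] and Gluskin [13]. The converse, Lemma 5, goes back to Figiel and Johnson [14]. We include short proofs of both. Our contribution is to show that this quantity determines the regret.

## 2 A Minimum-Norm Elimination Algorithm

The algorithm, Safe-MNE, runs in epochs with accuracies $\epsilon_j=2^{-j}$. It keeps nested compact convex sets $\mathcal A_j\subseteq\mathbb B$ of candidates for $x^*$. Define
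$$q_j=\arg\min_{x\in\mathcal A_j}\|x\|,\qquad s_j=\sqrt{1-\|q_j\|^2}.$$
Since $q_j^\top(x-q_j)\ge0$ on $\mathcal A_j$,
$$\|x-q_j\|^2\le\|x\|^2-\|q_j\|^2\le s_j^2\qquad\text{for all }x\in\mathcal A_j.\tag{2}$$
So $s_j$ bounds the distance from $q_j$ to every candidate. It is also the distance that one can move from $q_j$, orthogonally to $q_j$, without leaving $\mathbb B$. The learner therefore has as much room to explore as it has uncertainty to resolve, except in directions obstructed by the linear constraints.

### 2.1 Model Assumptions

**Assumption 1 (Noise).** Given the past and $x_t$, the noise satisfies $\mathbb E e^{a\eta_t}\le e^{a^2/2}$ for all real $a$.

**Assumption 2 (Boundedness).** The norms $\|\mu\|$, $\|B_i\|$ and $\|h_i\|$ are at most $1$. Also $d\ge3$ and $0<c\le1/8$.

Some upper bound on $c$ is needed, because all constraints are vacuous when $c\ge1$.

To treat the loss and the constraints together, set $B_0=I$, set $B_i=0$ for $i>m$, and set $h_i=0$ for $0\le i\le m$. Write
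$$a_i(v)=B_i^\top v+h_i,\qquad a_i=a_i(\mu),\qquad 0\le i\le N.$$
Each map $a_i(\cdot)$ is $1$-Lipschitz and sends $\mathbb B$ into $\mathbb B$. We have $a_0=\mu$, and $x\in\mathbb B$ is safe exactly when $a_i^\top x\le c$ for all $i\in[N]$.

### 2.2 Pure exploration phase

The learner explores along directions that are nearly orthogonal to all the estimated constraint normals. Put $K=(N+2)\wedge d$, so that $k\le K\le3k$. For $l\le K$ define
$$\pi_l=(K/l)^{3/4},\qquad \omega_l=1\wedge10\gamma\pi_l,$$
and put $\omega_l=0$ for $l>K$. Note that $\sum_{l\le K}\pi_l\le4K$.

**Lemma 1 (Adapted bases).** *Let $G\subset\mathbb B$ contain at most $N+2$ vectors. Every subspace $E\subseteq\mathbb R^d$ has an orthonormal basis $(v_l)$ with $|g^\top v_l|\le\omega_l$ for all $g\in G$ and all $l$.*

We call such a basis *adapted to $G$*. The proof is in Appendix A.

For $\alpha,\sigma\in(0,1]$, the operation $\mathrm{Query}(y,\alpha,\sigma)$ plays $\alpha y$ for $\lceil(\alpha\sigma)^{-2}\rceil$ rounds. It returns the average loss divided by $\alpha$, which estimates $\mu^\top y$.

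The parameters of the algorithm are
$$L=\log\frac5\delta,\qquad \epsilon_*=d\sqrt{\frac LT}+\Big(\frac{cHL}{T}\Big)^{1/3},\qquad J_0=\Big\lceil\log_2\frac1c\Big\rceil,\qquad J=\Big\lceil\log_2\frac1{\epsilon_*}\Big\rceil,$$
$$L_j=\begin{cases}L+\min\{J-j,\log J_0\},&j\le J_0,\\ L+J-j,&j>J_0.\end{cases}$$

> **Algorithm 1: Safe-MNE**
>
> 1. If $\epsilon_*>c/2$, play the origin in all rounds. Otherwise $J>J_0$; set $\hat\mu_0=0$ and $\mathcal A_1=\dots=\mathcal A_{J_0+1}=\mathbb B$.
> 2. **Pure exploration phase.** For $j=1,\dots,J_0$, run Step A.
> 3. **Safe elimination phase.** For $j=J_0+1,\dots,J$, run Steps A, B and C.
> 4. Play $cq_{J+1}/(c+4\epsilon_J)$ in all remaining rounds.

The algorithm halts after round $T$. If it meets an empty set or prescribes an action outside $\mathcal D_0$, it plays the origin from then on.

**Step A (slopes).** Take a basis $v_1,\dots,v_d$ of $\mathbb R^d$ adapted to $\{q_j,a_0(\hat\mu_{j-1}),\dots,a_N(\hat\mu_{j-1})\}$. Set
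$$\alpha_l=\frac{c}{c+10\epsilon_j+\omega_l},\qquad \sigma_l^2=\frac{\epsilon_j^2}{40L_j}\times\begin{cases}\pi_l/K,&l\le K,\\1/d,&l>K,\end{cases}$$
and compute
$$Y_l=\tfrac12\big[\mathrm{Query}(q_j+s_jv_l,\alpha_l,\sigma_l)-\mathrm{Query}(q_j-s_jv_l,\alpha_l,\sigma_l)\big].$$
Let $\hat\mu_j$ be the projection of $s_j^{-1}\sum_lY_lv_l$ onto $\mathbb B$. If $s_j=0$, let $\hat\mu_j=0$.

During pure exploration, $q_j=0$ and $s_j=1$. This phase only has to estimate $\mu$ to accuracy $c$. We write $\bar\mu_j=\hat\mu_{(j-1)\wedge J_0}$ for the latest of its estimates that is available in epoch $j$.

### 2.3 Safe elimination phase

Step A estimates how the constraints vary around $q_j$. The next step estimates their values at $q_j$. These depend on $\mu$ through at most $K$ directions.

**Step B (offsets).** Let $E=\mathrm{span}\{B_iq_j:0\le i\le m\}$. Take a basis $(u_l)$ of $E$ adapted to $\{a_1(\bar\mu_j),\dots,a_N(\bar\mu_j)\}$. With $\Lambda=K\wedge\log(4N)$, compute
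$$Z_l=\mathrm{Query}\Big(u_l,\ \frac{c}{c+\omega_l},\ \frac{\epsilon_j}{\sqrt{8L_j\Lambda}}\Big),\qquad \nu=\sum_lZ_lu_l,\qquad b_i=a_i(\nu)^\top q_j.$$

**Step C (elimination).** Put $f_i(x)=b_i+a_i(\hat\mu_j)^\top(x-q_j)$ for $0\le i\le N$, and set
$$\mathcal P_j=\{x\in\mathcal A_j:\ f_i(x)\le c+2\epsilon_j\text{ for all }i\in[N]\},$$
$$\mathcal A_{j+1}=\{x\in\mathcal P_j:\ f_0(x)\le\min_{\mathcal P_j}f_0+8\epsilon_j/c\}.$$

**The case $N=1$.** A single half-space cannot obstruct both $v$ and $-v$. We therefore treat the vectors $v_1,\dots,v_K$ of Step A and all the vectors $u_l$ of Step B differently. Choose the sign of each such vector $v$ so that $a_1(\bar\mu_j)^\top v\le0$. Query $v$ itself, with scale $c/(c+2\epsilon_j)$ and the same $\sigma$ as before. In Step A, $Y_l$ is $s_j$ times the answer. In Step B, $Z_l$ is the answer.

## 3 Regret Analysis of Safe-MNE

### 3.1 Learning the safe set near the optimum

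By (2), an error of $\epsilon_j/s_j$ in $\hat\mu_j$ changes $f_i$ by at most $\epsilon_j$ on $\mathcal A_j$. Step A achieves exactly this accuracy, which keeps the following invariants true.

**Lemma 2.** *Let $\epsilon_*\le c/2$. With probability at least $1-\delta$, all prescribed actions are safe and, for every $j\in[J+1]$:*

*(a) $x^*\in\mathcal A_j$;*

*(b) $s_j\|\hat\mu_{j-1}-\mu\|\le2\epsilon_j$;*

*(c) $a_i^\top q_j\le c+8\epsilon_j$ for all $i\in[N]$, and $\mu^\top(q_j-x^*)\le24\epsilon_j/c$.*

### 3.2 The regret of safety

**Lemma 3.** *On the event of Lemma 2, the regret of epoch $j$ is at most a universal constant times*
$$L_j\bigg(\underbrace{\frac{d^2}{c^2}+\frac{d^2}{c\,\epsilon_j}}_{\text{Term I}}+\underbrace{\frac{H}{\epsilon_j^2}}_{\text{Term II}}\bigg).$$

Term I comes from estimating all $d$ coordinates. This takes about $d^2/\epsilon_j^2$ rounds, but an unobstructed direction costs only $O(\epsilon_j/c)$ per round. Term II comes from the obstructed directions and from Step B. Their cost per round does not decrease as the estimates improve, and this produces the exponent $2/3$.

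### 3.3 General upper bound

Let $\tau=J_0\log(eJ_0)$, which is of order $\log(1/c)\log\log(1/c)$.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Safe-MNE plays only safe actions and*
$$R_T\lesssim\frac{d\sqrt{LT}}{c}+(LH)^{1/3}\Big(\frac Tc\Big)^{2/3}+\frac{L\tau d^2}{c^2}.$$

The last summand is a start-up cost that does not depend on $T$. The middle one does not depend on $d$ when $N\le d$. The algorithm needs no information about the slack at $x^*$. Lemmas 2 and 3 and Theorem 1 are proved in Appendix B.

## 4 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $d\ge3$, $m\ge1$, $n\ge0$, $0<c\le1/8$ and $T\ge1$, and let the noise be independent standard Gaussian. There are admissible $(B_i)$ and $(h_i)$ such that, for every policy, some $\mu\in\mathbb B$ satisfies*
$$\Pr\nolimits_\mu\big(\text{all actions are safe and }R_T\le2^{-20}(T\wedge\Phi)\big)<\tfrac34 .$$

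The main construction has two blocks of coordinates, $y$ and $z$, each of dimension about $k/4$. A hidden vector of length $\epsilon$ enters the loss through $z$ and the safety constraint through $y$. A learner that does not align $y$ with this vector loses about $\epsilon/c$ per round. Finding the vector requires $\sum_t\|z_t\|^2\gtrsim k^2/\epsilon^2$.

The other constraints form a narrow ridge around $z=0$, so that a displacement $z$ costs about $\gamma\|z\|/c$. They also limit $\|z\|$ to about $c/\gamma$. Each unit of information thus costs about $\gamma/c+\gamma^2/c^2$, and the learner must pay either $T\epsilon/c$ or $H/\epsilon^2$. For fixed $c$ and $N\le d$, the quantity $H$ is of order $N^2\cdot N^{-1/2}$. Its cube root is the coefficient $\sqrt N$. The proof is in Appendix C.

**Corollary 1 (Minimax regret).** *For $\delta\le1/4$,*
$$T\wedge\Phi\ \lesssim\ \mathfrak R_\delta\ \lesssim\ \log(5/\delta)\,(T\wedge\Phi),$$
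*except that the upper bound has an extra factor $\sqrt\tau$ when $d^2/c^2<T<\tau^2d^2/c^2$.*

*Proof.* The lower bound is Theorem 2. Playing the origin is safe and has regret at most $T$. This settles $T\le d^2/c^2$, where $\Phi\ge T$. If $T\ge\tau^2d^2/c^2$, then $\tau d^2/c^2\le d\sqrt T/c$, and we use the better of the origin and Safe-MNE. In the remaining range we do the same, using $T\wedge(\tau d^2/c^2)\le\sqrt\tau\,d\sqrt T/c$. ∎

## 5 Conclusions

Without constraint feedback, regret of order $T^{2/3}$ is unavoidable, even for one constraint on the ball. For fixed $c$, its coefficient is constant in that case and grows as $\sqrt N$ up to $N=d$. It reaches the Safe-LUCB value only for exponentially many constraints. Known facets are as costly as additional unknown constraints, and a single facet already changes the dependence on the threshold from $c^{-2/3}$ to $c^{-4/3}$.

We have not determined the optimal dependence on $\delta$, or whether the factor $\sqrt\tau$ in Corollary 1 is necessary. The optimization steps of Safe-MNE are convex programs, but we make no claim about the time needed to find the bases of Lemma 1.

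## Appendix A. Proof of Lemma 1

We use Šidák's inequality [15]: a centered Gaussian vector $(X_i)$ satisfies $\Pr(\max_i|X_i|\le t)\ge\prod_i\Pr(|X_i|\le t)$.

Choose the basis vectors in decreasing order of index, each orthogonal to those already chosen. It then suffices to find a suitable unit vector $v_l$ in any given subspace $F$ of dimension $l$.

If $l>K$, then $l>N+2$, so $F$ contains a unit vector orthogonal to $G$. If $l\le K$ and $\omega_l=1$, any unit vector will do. So assume $l\le K$ and $\omega_l<1$. Then $\gamma^2=\lambda/k$.

Let $X$ be standard Gaussian in $F$, and let $t^2=2\log(e(N+2)/l)$. Each $g\in G$ satisfies $\Pr(|g^\top X|>t)\le e^{-t^2/2}$. Using Šidák's inequality and $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$\Pr\Big(\max_{g\in G}|g^\top X|\le t\Big)\ge\Big(1-\frac{l}{e(N+2)}\Big)^{N+2}\ge e^{-2l/e}.$$
By Markov's inequality,
$$\Pr(\|X\|^2\le l/16)\le e^{15l/32}\,\mathbb Ee^{-15\|X\|^2/2}=(e^{15/32}/4)^l<e^{-2l/e}.$$
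Hence some realization has $\|X\|^2>l/16$ and $\max_g|g^\top X|\le t$. Put $v_l=X/\|X\|$. Since $\lambda\ge1$,
$$\log\frac{e(N+2)}l\le\lambda+\log3+\log\frac Kl\le3\lambda\sqrt{K/l}.$$
Therefore
$$|g^\top v_l|^2\le\frac{16t^2}{l}\le96\,\frac\lambda K\,\pi_l^2\le(10\gamma\pi_l)^2.\qquad∎$$

## Appendix B. Proof of Theorem 1

We analyze all $J$ epochs in full, extending the noise by zeros after round $T$. Safe actions have nonnegative regret, so on the event of Lemma 2 halting at round $T$ can only reduce the regret.

### B.1 Preliminaries

Condition on the history at the start of Step A or B. Let $\xi_l$ be the error $Y_l-s_j\mu^\top v_l$ or $Z_l-\mu^\top u_l$, respectively, and let $\sigma_l$ be the corresponding query parameter. The $\xi_l$ are linear combinations of noise variables from disjoint sets of rounds. The squared coefficients of $\xi_l$ sum to at most $\sigma_l^2$. Assumption 1 thus gives
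$$\mathbb Ee^{g^\top\xi}\le\exp\Big(\tfrac12\sum_lg_l^2\sigma_l^2\Big)\qquad\text{for every fixed }g.\tag{3}$$
With $W$ an independent standard Gaussian,
$$\mathbb Ee^{\xi_l^2/(4\sigma_l^2)}=\mathbb Ee^{W\xi_l/(\sqrt2\sigma_l)}\le\mathbb Ee^{W^2/4}=\sqrt2.$$
Let $V=\sum_l\sigma_l^2$. Jensen's inequality with weights $\sigma_l^2/V$ gives $\mathbb Ee^{\|\xi\|^2/(4V)}\le\sqrt2$. Since $L_j\ge1$,
$$\Pr(\|\xi\|^2>8L_jV)\le e^{-L_j}.\tag{4}$$

In Step A we have $V\le\epsilon_j^2/(8L_j)$. Projection onto $\mathbb B$ does not increase the distance to $\mu$. So, with conditional probability at least $1-e^{-L_j}$,
$$s_j\|\hat\mu_j-\mu\|\le\epsilon_j.\tag{5}$$

In Step B, since $B_iq_j\in E$, we have $b_i-a_i^\top q_j=\sum_l\xi_l\,u_l^\top B_iq_j$. The coefficient vector has norm at most $1$. We claim that, with conditional probability at least $1-e^{-L_j}$,
$$\max_{0\le i\le N}|b_i-a_i^\top q_j|\le\epsilon_j.\tag{6}$$
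If $\Lambda=K$, this follows from (4), because $\dim E\le K$. If $\Lambda=\log(4N)$, then (3) and a union bound give failure probability at most $2(N+1)e^{-4L_j\Lambda}\le e^{-L_j}$.

### B.2 Proof of Lemma 2

We argue by induction on $j$, assuming (5) and (6) for all steps already completed.

**Initial epochs.** For $j\le J_0+1$ we have $\mathcal A_j=\mathbb B$, $q_j=0$ and $\epsilon_j>c/4$. This gives (a) and (c). Property (b) is immediate for $j=1$. For every later $j$ it follows from (5) in epoch $j-1$, since nestedness gives $s_j\le s_{j-1}$. As $s_j=1$ during pure exploration, we also have
$$\|\bar\mu_j-\mu\|\le\max\{2\epsilon_j,c\}.\tag{7}$$
The right side equals $c$ when $j>J_0$.

**Safety of epoch $j$.** Assume (a)–(c) for $j$, and let $y=q_j\pm s_jv_l$. Then $\|y\|^2\le1+2\omega_l$, so $\alpha_ly\in\mathbb B$. By (b) and adaptedness,
$$s_j|a_i^\top v_l|\le\omega_l+2\epsilon_j\qquad(0\le i\le N).\tag{8}$$
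Together with (c), this gives $a_i^\top y\le c+10\epsilon_j+\omega_l=c/\alpha_l$ for $i\in[N]$. So $\alpha_ly$ is safe.

In Step B, (7) gives $a_i^\top u_l\le\omega_l+c$, so those queries are safe too. For the modified queries used when $N=1$, the choice of sign and (7) give $a_1^\top v\le c+2\epsilon_j$, which again implies safety.

**Elimination.** Let $j>J_0$. By (2), (5) and (6),
$$|f_i(x)-a_i^\top x|\le2\epsilon_j\qquad(x\in\mathcal A_j,\ 0\le i\le N).$$
Hence $x^*\in\mathcal P_j$, and each $x\in\mathcal P_j$ satisfies $a_i^\top x\le c+4\epsilon_j$ for $i\in[N]$. For such $x$ the point $x/(1+4\epsilon_j/c)$ is safe, so
$$\mu^\top x\ge(1+4\epsilon_j/c)\,\mu^\top x^*\ge\mu^\top x^*-4\epsilon_j/c.$$
It follows that $f_0(x)\ge f_0(x^*)-8\epsilon_j/c$ on $\mathcal P_j$. Thus $x^*\in\mathcal A_{j+1}$.

Every $x\in\mathcal A_{j+1}$ has $f_0(x)\le f_0(x^*)+8\epsilon_j/c$, and so $\mu^\top(x-x^*)\le12\epsilon_j/c$. Taking $x=q_{j+1}$ and using $\epsilon_j=2\epsilon_{j+1}$ proves (c) for $j+1$. Property (c) for $J+1$ shows that the final action is safe.

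**Probability.** The probability that some step is the first to violate (5) or (6) is at most
$$\sum_{j\le J_0}e^{-L_j}+2\sum_{J_0<j\le J}e^{-L_j}\le e^{-L}\Big(1+2\sum_{r\ge0}e^{-r}\Big)\le\delta.\qquad∎$$

### B.3 Bounding Terms I and II: proof of Lemma 3

Write $\epsilon=\epsilon_j$. Every action has regret at most $2$, and a query lasts at most $2(\alpha\sigma)^{-2}$ rounds. Suppose first that $N\ge2$.

**Step A.** For $y=q_j\pm s_jv_l$, property (c) and (8) give
$$\mu^\top(\alpha_ly-x^*)=\alpha_l\,\mu^\top(y-x^*)-(1-\alpha_l)\mu^\top x^*\le\frac{36\epsilon+2\omega_l}{c}.$$
Direction $l$ takes $\lesssim\sigma_l^{-2}(1+\epsilon^2/c^2+\omega_l^2/c^2)$ rounds. Apply the last display to the first summand, and the bound $2$ to the other two. The regret of direction $l$ is then
$$\lesssim\sigma_l^{-2}\Big(\frac\epsilon c+\frac{\epsilon^2}{c^2}+\frac{\omega_l}c+\frac{\omega_l^2}{c^2}\Big).\tag{9}$$
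Since $\sum_l\sigma_l^{-2}\le80L_jd^2/\epsilon^2$, the first two summands contribute Term I. The last two vanish for $l>K$. They contribute Term II, because $K\le3k$ and
$$\sum_{l\le K}\frac K{\pi_l}\,\omega_l\le10\gamma K^2,\qquad \sum_{l\le K}\frac K{\pi_l}\,\omega_l^2\le400\gamma^2K^2.$$

**Step B.** First, $\Lambda\le3k\gamma$. This is clear if $\gamma=1$. Otherwise $k\gamma=\sqrt{k\lambda}\ge\max\{\sqrt k,\lambda\}$, while
$$\log(4N)\le1+\log k+\lambda\le2\sqrt k+\lambda.$$
Next, $\sum_l\omega_l^2\le\sum_l\omega_l\le40\gamma K$. So the number of rounds in Step B is
$$\lesssim\frac{L_j\Lambda}{\epsilon^2}\sum_{l\le K}\Big(1+\frac{\omega_l^2}{c^2}\Big)\lesssim\frac{L_j}{\epsilon^2}\Big(k^2\gamma+\frac{k^2\gamma^2}{c^2}\Big)\le\frac{L_jH}{\epsilon^2}.$$

**The case $N=1$.** The directions $l>K$ still obey (9) with $\omega_l=0$. There are at most five modified queries, and each lasts $\lesssim L_j(\epsilon^{-2}+c^{-2})$ rounds. This proves the lemma with $H=1$. ∎

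### B.4 Completing the proof of Theorem 1

Observe that
$$\frac{T\epsilon_*}c=\frac{d\sqrt{LT}}c+(LH)^{1/3}\Big(\frac Tc\Big)^{2/3}.$$
If $\epsilon_*>c/2$, the regret is at most $T\le2T\epsilon_*/c$, and we are done.

Otherwise $\epsilon_*/2<\epsilon_J\le\epsilon_*$. By Lemma 2(c), the final action has regret at most $16\epsilon_J/c$ per round.

Now sum Lemma 3 over the epochs. The terms $L_jd^2/c^2$ with $j\le J_0$ total at most $L\tau d^2/c^2$. For $j>J_0$ we have $d^2/c^2\le d^2/(c\epsilon_j)$. For all remaining terms, use $L_j\le L+J-j$ and $\epsilon_j=2^{J-j}\epsilon_J$. This gives
$$R_T\lesssim\frac{T\epsilon_*}c+\frac{Ld^2}{c\,\epsilon_*}+\frac{LH}{\epsilon_*^2}+\frac{L\tau d^2}{c^2}.$$
Since $\epsilon_*^2\ge Ld^2/T$ and $\epsilon_*^3\ge cHL/T$, the second and third summands are each at most the first. ∎

## Appendix C. Proof of Theorem 2

### C.1 Preliminaries

Let $z(x)\in\mathbb R^p$ consist of $p$ fixed coordinates of $x$. We use families of loss vectors of the form
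$$\mu_\zeta^\top x=\mu_\circ^\top x+\epsilon\,\zeta^\top z(x),\qquad\zeta\in\{\pm p^{-1/2}\}^p.$$

**Lemma 4 (Information).** *Let $\hat\zeta$ be a function of the actions with $\|\hat\zeta\|\le1$. Suppose that under each $\mu_\zeta$, with probability at least $3/4$,*
$$\sum_{t\le T}\|z(x_t)\|^2\le M\qquad\text{and}\qquad\zeta^\top\hat\zeta\ge\tfrac12.$$
*Then $M\epsilon^2\ge2^{-12}p^2$.*

*Proof.* Modify the policy so that it switches permanently to the origin just before the budget $M$ would be exceeded. The hypothesis still holds, and the budget is now always respected.

Draw $\zeta$ uniformly and let $\mathcal H$ be the history. Then
$$\mathbb E\big\|\mathbb E[\zeta\mid\mathcal H]\big\|\ge\mathbb E\,\zeta^\top\hat\zeta\ge\tfrac38-\tfrac14=\tfrac18.$$
Let $P_l^\pm$ be the law of $\mathcal H$ given the sign of $\zeta_l$. The variable $\mathbb E[\sqrt p\,\zeta_l\mid\mathcal H]$ lies in $[-1,1]$, and its mean absolute value is $\mathrm{TV}(P_l^+,P_l^-)$. Hence
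$$\frac1{64}\le\mathbb E\big\|\mathbb E[\zeta\mid\mathcal H]\big\|^2\le\frac1p\sum_l\mathrm{TV}(P_l^+,P_l^-).$$
Let $P_\zeta$ be the law of $\mathcal H$ under $\mu_\zeta$, and let $\zeta^{(l)}$ be $\zeta$ with coordinate $l$ negated. The chain rule gives
$$\mathrm{KL}(P_\zeta\|P_{\zeta^{(l)}})=\frac{2\epsilon^2}p\,\mathbb E_{P_\zeta}\sum_tz_l(x_t)^2.$$
These divergences sum over $l$ to at most $2\epsilon^2M/p$. By convexity, $\mathrm{TV}(P_l^+,P_l^-)$ is at most the average over $\zeta$ of $\mathrm{TV}(P_\zeta,P_{\zeta^{(l)}})$. Pinsker's and Jensen's inequalities now give $1/64\le\epsilon\sqrt M/p$. ∎

**Lemma 5 (A ridge with few facets).** *Let $N\ge2$ and $p=\lceil k/4\rceil$. There are $w_2,\dots,w_N$ in the unit ball of $\mathbb R^{p-1}$ such that $\max_iw_i^\top v\ge\gamma\|v\|/3$ for all $v\in\mathbb R^{p-1}$.*

*Proof.* Put $r=p-1\le(k-1)/4$. The case $r=0$ is trivial. Otherwise $(N-1)/r\ge4N/k$, so $b=\lfloor\log_3((N-1)/r)\rfloor$ satisfies $b\ge1$ and $b\ge\lambda/2.2$.

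Split the coordinates into $\lceil r/b\rceil$ blocks of size at most $b$. On the unit sphere of each block, take a maximal $1$-separated set. By comparing volumes, each such set has at most $3^b$ points. There are at most $r3^b\le N-1$ points in total, and we pad the list with zeros.

Every unit vector in a block is within distance $1$ of a chosen point, and so has inner product at least $1/2$ with it. Some block of $v$ has norm at least $\|v\|/\sqrt{\lceil r/b\rceil}$. Finally, $\lceil r/b\rceil\le\max\{1,2r/b\}\le1.1/\gamma^2$, and $2\sqrt{1.1}\le3$. ∎

In the three constructions below, $\theta\in(0,1/8]$ and $\epsilon=c\theta$. The data $(B_i)$ and $(h_i)$ do not depend on $\theta$ or $\zeta$. Vectors and matrices are padded with zeros in unused coordinates.

A run is *good* if all its actions are safe and $R_T\le\theta T/256$. A policy *succeeds* if its run is good with probability at least $3/4$ under every $\mu_\zeta$. Bars denote averages over the $T$ rounds. On a good run, $\bar x$ is safe by convexity.

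### C.2 The price of safety for $N\ge2$

**The instance.** Let $p=\lceil k/4\rceil$. Then $2p+1\le d$: this follows from $d\ge3$ if $p=1$, and from $d\ge4p-3$ otherwise. Write $x=(u,y,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$ and $z=(z_1,z')$. Take $\mu_\zeta=(-\tfrac12,0,\epsilon\zeta)$ and the constraints
$$2cu-\tfrac14z_1-\epsilon\,\zeta^\top y\le c,\tag{10}$$
$$g_i^\top x:=2cu+\tfrac14z_1+\tfrac14w_i^\top z'\le c\qquad(2\le i\le N).\tag{11}$$

Constraint (10) is $\mu_\zeta^\top B_1x\le c$ for $B_1x=(-4cu+z_1/2,\,0,\,-y)$, and $\|B_1\|\le1$. Also $\|g_i\|\le1/2$. We realize (11) by $h_i=g_i$ for $i>m$, and by $B_ix=(-2g_i^\top x,0,0)$ for $2\le i\le m$. The instance is therefore admissible.

**A good run reveals $\zeta$.** Average (10) with a constraint (11) for which $w_i^\top z'\ge0$. Every safe action then satisfies
$$2cu-\tfrac12\epsilon\,\zeta^\top y\le c,\tag{12}$$
and consequently
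$$\mu_\zeta^\top x\ge-\frac14-\frac\theta8\,\zeta^\top(y-8cz).\tag{13}$$

Consider the point
$$u=\tfrac12+\tfrac\theta5,\qquad y=\tfrac45\zeta,\qquad z_1=-\tfrac85\epsilon,\qquad z'=0.$$
It lies in $\mathbb B$ and satisfies (10), (11) and (12) with equality. Its loss is at most $-\frac14-\frac\theta{10}+\frac85\epsilon^2$, and $\frac85\epsilon^2\le\theta/256$. So, on a good run,
$$\mu_\zeta^\top\bar x\le-\frac14-\frac\theta{10}+\frac\theta{128}.\tag{14}$$

Let $\hat\zeta=(\bar y-8c\bar z)/\sqrt2$. Its norm is always at most $1$. By (13) and (14), a good run has
$$\zeta^\top\hat\zeta\ge\frac{4/5-1/16}{\sqrt2}>\frac12.\tag{15}$$

**A good run gathers little information.** Put $\rho=\gamma/c$ and $\phi(x)=1-2u+\theta\le4$. For safe $x$, constraints (10) and (11) and Lemma 5 give
$$-\frac{z_1}4\le c\,\phi(x),\qquad\frac{z_1}4+\frac{\gamma\|z'\|}{12}\le c\,\phi(x).$$
Hence $|z_1|\le4c\phi(x)$ and $\|z'\|\le24\phi(x)/\rho$. In particular, $\phi(x)\ge0$ and $\|z\|\le28\phi(x)/\rho$. Using also $\|z\|\le1$,
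$$\|z\|^2\le\min\Big\{\frac{28}{\rho},\frac{4\cdot28^2}{\rho^2}\Big\}\,\phi(x)\le\frac{2^{13}\phi(x)}{\rho+\rho^2}.$$
On a good run, (14) gives $-\bar u/2\le-\frac14+\epsilon$, so $\phi(\bar x)\le4\epsilon+\theta\le2\theta$. Since $\phi$ is affine,
$$\sum_t\|z(x_t)\|^2\le M:=\frac{2^{14}\,\theta T}{\rho+\rho^2}.$$

**Conclusion.** If a policy succeeds, Lemma 4 and $p\ge k/4$ give $\theta^3\ge2^{-30}H/(c^2T)$. Equivalently,
$$\theta T\ge2^{-10}H^{1/3}(T/c)^{2/3}.\tag{16}$$

### C.3 The term $d\sqrt T/c$

This construction works for every $N\ge1$. Keep the form of $\mu_\zeta$ from C.2, now with $p=\lfloor(d-1)/2\rfloor\ge d/4$. Impose only (12), by setting $B_1x=(-4cu,0,-y/2)$ and making the other constraint matrices and vectors zero.

The proof of (13)–(15) used only (12) and the safety of the comparison point, so it still applies. Lemma 4 with $M=T$ shows that success requires
$$\theta T\ge2^{-8}\,d\sqrt T/c.\tag{17}$$

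### C.4 The price of safety for $N=1$

Let $p=1$, $\zeta=\pm1$ and $x=(u,z)$. Take
$$\mu_\zeta=\big(-\tfrac12,\,-\tfrac12+\epsilon\zeta\big),\qquad B_1x=\big(\tfrac u2-2c(u+2z),\,-\tfrac u2\big).$$
The squared Frobenius norm of $B_1$ is at most $3/4$. The safety constraint reads $u+2z\le1+\zeta\theta u/2$.

On the ball, $u\le1-z^2/2$. Every safe action therefore satisfies
$$u+z\le\frac12+\frac u2\Big(1+\frac{\zeta\theta}2\Big)\le1+\frac{\zeta\theta}4-\frac{z^2}5.\tag{18}$$
Since $\epsilon|z|\le z^2/20+5\epsilon^2$, its loss is at least
$$-\frac12-\frac{\zeta\theta}8+\frac{z^2}{20}-5\epsilon^2.$$
The point $z=\zeta\theta/4$, $u=1-z^2$ is safe, and its loss is at most $-\frac12-\frac{\zeta\theta}8+\frac{\theta^2}{16}$. On a good run it follows that
$$\frac1T\sum_tz(x_t)^2\le20\Big(\frac\theta{256}+\frac{\theta^2}{16}+5\epsilon^2\Big)\le\frac\theta2.$$
In particular, $|\bar z|\le1/4$.

Let $\hat\zeta=\operatorname{sign}(\bar u+\bar z-1)$. We claim that $\hat\zeta=\zeta$ on a good run. For $\zeta=-1$ this follows from (18). For $\zeta=1$,
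$$-\frac{\bar u+\bar z}2\le\mu_\zeta^\top\bar x+\frac\epsilon4\le-\frac12-\frac\theta8+\frac\theta{128}+\frac\theta{256}+\frac\theta{32}<-\frac12.$$
Lemma 4 with $M=\theta T/2$ shows that success requires $\theta^3\ge2^{-11}/(c^2T)$. Thus (16) also holds for $N=1$, where $H=1$.

### C.5 Completing the proof of Theorem 2

Choose the construction that corresponds to the larger summand of $\Phi$ in (1). By (16) or (17), success requires $\theta T\ge2^{-11}\Phi$. No policy therefore succeeds for $\theta=2^{-12}\min\{1,\Phi/T\}$. For this value of $\theta$, the regret threshold of a good run is $\theta T/256=2^{-20}(T\wedge\Phi)$. ∎
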